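# Near-quadratic algorithms for trade-offs between two quality measures in biobjective representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies the choice of $k$ representatives among $n$ given non-dominated points of a biobjective problem, when coverage, uniformity and the $\epsilon$-indicator are optimized together. Distances are taken in any $p$-norm, and distances and ratios are compared at unit cost. For any two of the three measures, we compute all non-dominated vectors of quality values deterministically in $\mathcal O(n^2\log^3 n)$ time. The previous bounds were $\mathcal O(n^4)$ for the pairs that involve uniformity and $\mathcal O(n^3\log n)$ for the remaining pair. For $3\le k\le n/2$, each pair can have $\Omega(n^2)$ non-dominated vectors, so the new bound is worst-case optimal up to logarithmic factors. For all three measures, we reduce the time from $\mathcal O(n^6)$ to $\mathcal O(n^4\log^2 n)$ and construct instances with $\Omega(n^3)$ non-dominated vectors for $6\le k\le n/2$.

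*Keywords:* multiobjective discrete optimization, representation, threshold algorithm, lattice, lower bound

## 1. Introduction

The non-dominated set of a multiobjective problem is often too large to be inspected. The *representation problem* asks for a subset of prescribed cardinality that can be shown in its place. Common measures for the quality of such a subset are *uniformity* and *coverage*, due to Sayın [1], and the *$\epsilon$-indicator* [2]. These measures conflict, so the choice of a representation is again a multiobjective problem.

Vaz, Paquete, Fonseca, Klamroth and Stiglmayr [3] formulated the four problems that combine two or three of the measures, and solved them in polynomial time for biobjective point sets. Faster methods are known for single measures; see [4] for the $\epsilon$-indicator and Cabello [5] for an $\mathcal O(n\log n)$ algorithm for Euclidean coverage. More recent work treats axioms for quality measures [6] and general ordering cones [7]. We know of no improvement on the bounds of [3] for computing all trade-offs. The closest related problem is the partition of a weighted path into $k$ parts whose weights lie between two bounds. Lucertini, Perl and Simeone [8] decide it in linear time and minimize the difference between the bounds in $\mathcal O(kn^2\log n)$ time.

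This article improves all four multiobjective bounds of [3] and shows that three of the new bounds are nearly optimal. Table 1 summarizes the results.

| | Dynamic programming [3] | Threshold algorithm [3] | This article | Worst-case output size |
|---|---|---|---|---|
| Coverage – uniformity | $\mathcal O(kn^4\log n)$ | $\mathcal O(n^4)$ | $\mathcal O(n^2\log^3 n)$ | $\Theta(n^2)$ |
| $\epsilon$-indicator – uniformity | $\mathcal O(kn^4\log n)$ | $\mathcal O(n^4)$ | $\mathcal O(n^2\log^3 n)$ | $\Theta(n^2)$ |
| Coverage – $\epsilon$-indicator | $\mathcal O(kn^4\log n)$ | $\mathcal O(n^3\log n)$ | $\mathcal O(n^2\log^3 n)$ | $\Theta(n^2)$ |
| All three | $\mathcal O(kn^6\log n)$ | $\mathcal O(n^6)$ | $\mathcal O(n^4\log^2 n)$ | $\Omega(n^3)$, $\mathcal O(n^4)$ |

Table 1: Time complexities for $2\le k<n$, and numbers of non-dominated vectors for $6\le k\le n/2$. In the last column, the upper bounds are from [3] and the lower bounds are proved here.

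Like [3], we follow a threshold approach, but we never solve a feasibility problem from scratch. A subset is encoded as an integer walk whose height counts the chosen points and whose residue modulo $n+1$ records the last of them. Tightening a threshold by one step then adds a single periodic constraint, whatever the value of $k$. We process such a constraint in $\mathcal O(\log^2 n)$ worst-case time.

Several ingredients have precedents. Maintaining grid reachability while moving through a parameter space is used for the Fréchet distance under translation [9]; see also [10] for dynamic planar reachability. The description of sublattices by their two-dimensional projections goes back to Topkis [11]. Recording reachability by extreme positions on chains appears in [12] and, with suffix minima, in [13]. Combining worst-case insertions with undoing is a standard device [14]. The proofs below do not depend on these works.

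Section 2 fixes the notation. Section 3 treats the feasibility problem, and Section 4 the search over threshold values. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2. Definitions and Notation

### 2.1. Quality measures

Let $B=\{b_1,\dots,b_n\}\subset\mathbb R^2$ consist of pairwise incomparable points with positive components. After sorting, $b_1^1<\dots<b_n^1$ and $b_1^2>\dots>b_n^2$. We identify a subset $R\subseteq B$ with its set of indices. For a $p$-norm with $1\le p\le\infty$, let

$$D_C(i,h)=\|b_i-b_h\|,\qquad D_\epsilon(i,h)=\max\{b_h^1/b_i^1,\ b_h^2/b_i^2\}.$$

The coverage, the $\epsilon$-indicator and the uniformity of $R$ are

$$I_C(R)=\max_{h}\min_{i\in R}D_C(i,h),\qquad I_\epsilon(R)=\max_{h}\min_{i\in R}D_\epsilon(i,h),\qquad I_U(R)=\min_{i,j\in R,\ i\ne j}D_C(i,j).$$

As in [3], values of $D_C$ and $D_\epsilon$ are evaluated and compared in constant time.

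### 2.2. Multiobjective representation problems

We minimize $I_C$, $I_\epsilon$ and $-I_U$. A vector $y$ *weakly dominates* $y'$ if $y\le y'$ componentwise. The operator vmin returns the vectors of a set that are not weakly dominated by a different vector of the set. For $d\in\{2,3\}$ distinct measures $F_1,\dots,F_d\in\{I_C,I_\epsilon,-I_U\}$, the task is to list

$$\operatorname*{vmin}_{R\subseteq B,\ |R|=k}\ \big(F_1(R),\dots,F_d(R)\big).\tag{MR}$$

This covers the problems (CUR), (EUR), (CER) and (CEUR) of [3]. We exclude trivial cases by assuming $2\le k<n$.

### 2.3. General properties

Let $(D,I)$ stand for $(D_C,I_C)$ or $(D_\epsilon,I_\epsilon)$. The order of the points implies (see [3, Section 2.6])

$$D(i',j')\le D(i,j)\quad\text{and}\quad D(j',i')\le D(j,i)\qquad\text{for } i\le i'\le j'\le j.\tag{1}$$

Put $D(0,h)=D(n+1,h)=+\infty$, and define

$$\delta(i,j)=\max_{i<h\le j}\min\{D(i,h),D(j+1,h)\},\qquad 0\le i<j\le n.$$

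Up to a shift of index, this is the gap value of [3]. Let $\operatorname{last}_R(j)$ be the largest element of $R\cup\{0\}$ that is at most $j$.

**Proposition 2.1.** *The value $\delta(i,j)$ is non-increasing in $i$ and non-decreasing in $j$, and all these values can be computed in $\mathcal O(n^2\log n)$ time. For $|R|=k$, the minimum in $I_U(R)$ is attained by consecutive elements of $R$, and*

$$I(R)=\max_{j\notin R}\delta(\operatorname{last}_R(j),j).\tag{2}$$

*Proof.* Decreasing $i$ or increasing $j$ enlarges the range of $h$ and, by (1), decreases neither term of the minimum. One term is non-decreasing in $h$ and the other is non-increasing, so a binary search finds $\delta(i,j)$. The claim on $I_U$ follows from (1).

Also by (1), a best representative of $h\notin R$ is one of its two neighbours in $R\cup\{0,n+1\}$, while chosen points attain the smallest value of $D$. Hence $I(R)$ is the maximum of $\delta(i,j)$ over the maximal runs $i+1,\dots,j$ of unchosen indices. Monotonicity in $j$ gives (2). □

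## 3. The Feasibility Problem

In this section we express threshold conditions as periodic constraints on a walk, and show how to maintain feasibility while constraints are added.

### 3.1. Walk formulation

Let $m=n+1$. A *walk* is an integer sequence $x=(x_0,\dots,x_n)$ with $0\le x_j-x_{j-1}\le m$ for all $j$. We use two kinds of constraints at step $j\in\{1,\dots,n\}$, and call both *gates*:

- $\operatorname{hole}(j,i)$ requires $x_j\not\equiv -i\pmod m$;
- $\operatorname{wall}(j,i)$ requires that no integer $y\equiv-i\pmod m$ satisfies $x_{j-1}\le y<x_j$.

The *permanent* gates are $\operatorname{hole}(j,i)$ for $1\le j<i\le n$ and $\operatorname{wall}(j,j)$ for $1\le j\le n$. A walk is *admissible* if it satisfies the permanent gates and

$$x_0=0,\qquad km-n\le x_n\le km.\tag{3}$$

Each measure $F$ has its own list of weighted gates, called $F$-gates:

- for $I_C$ and for $I_\epsilon$, the gates $\operatorname{hole}(j,i)$ with $0\le i<j\le n$, weighted by the corresponding $\delta(i,j)$;
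- for $-I_U$, the gates $\operatorname{wall}(j,i)$ with $1\le i<j\le n$, weighted by $-D_C(i,j)$.

**Proposition 3.1.**

(a) *For every $k$-subset $R$ there is an admissible walk such that, for each measure $F$, the largest weight of an $F$-gate that it violates equals $F(R)$.*

(b) *For every admissible walk there is a $k$-subset $R$ such that, for each measure $F$, the walk violates an $F$-gate of weight at least $F(R)$.*

*Proof.* (a) Put $x_j=m\,|R\cap\{1,\dots,j\}|-\operatorname{last}_R(j)$. Then (3) holds.

If $j\notin R$, then $x_j=x_{j-1}$, and the only gate violated at step $j$ is $\operatorname{hole}(j,\operatorname{last}_R(j))$.

If $j\in R$, let $i=\operatorname{last}_R(j-1)$. Then $x_j-x_{j-1}=m-(j-i)$ and $x_j\equiv-j$. As $y$ runs from $x_{j-1}$ to $x_j-1$, the residue of $-y$ runs through $i,\dots,0$ and then through $n,\dots,j+1$. Thus the only permanent or listed gates violated at step $j$ are $\operatorname{wall}(j,i')$ for $1\le i'\le i$. If there are any, their largest weight is $-D_C(i,j)$. The claim follows from Proposition 2.1.

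(b) Write $x_j=mz_j-i_j$ with $0\le i_j\le n$. By (3), $z_0=i_0=0$ and $z_n=k$. The permanent holes give $i_j\le j$. The integer $y=m(z_{j-1}+1)-j$ exceeds $x_{j-1}$, so $\operatorname{wall}(j,j)$ gives $x_j\le y$. Hence each step has one of the two forms

$$z_j=z_{j-1},\ \ i_j\le i_{j-1},\qquad\text{or}\qquad z_j=z_{j-1}+1,\ \ i_j=j.$$

Let $R$ be the set of steps of the second form. Then $|R|=k$ and $i_j\le\operatorname{last}_R(j)$ for all $j$.

Let $j\notin R$ attain the maximum in (2). The walk violates $\operatorname{hole}(j,i_j)$, whose weight is $\delta(i_j,j)\ge\delta(\operatorname{last}_R(j),j)=I(R)$.

Finally, let $i<j$ in $R$ attain $I_U(R)$. We have $x_i\equiv-i$ and $x_j>x_i$. At the first step $j'>i$ with $x_{j'}>x_i$, the walk violates $\operatorname{wall}(j',i)$. Since $j'\le j$, the weight of this gate is at least $-D_C(i,j)=-I_U(R)$. □

### 3.2. Periodic lattices

We write $\wedge$ and $\vee$ for the componentwise minimum and maximum. Adding a number to a vector means adding it to every component.

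For a finite index set $K$, a *periodic lattice* is a set $Q\subseteq\mathbb Z^K$ that is closed under $\wedge$, $\vee$ and the addition of $\pm m$, and on which all differences $x_l-x_{l'}$ are bounded. If $Q\ne\emptyset$, the set $\{x\in Q:x_l\le v\}$ is non-empty, bounded above and closed under $\vee$. It therefore has a greatest element $\operatorname{top}_Q(l,v)$. Likewise, $\{x\in Q:x_l\ge v\}$ has a least element $\operatorname{bot}_Q(l,v)$.

A *box* $\Gamma\subseteq\mathbb Z^K$ is given by finite bounds $\alpha_l\le x_l\le\beta_l$ for the indices $l$ in a non-empty set $J\subseteq K$. The other components are free. We put $\langle\Gamma\rangle=\bigcup_{q\in\mathbb Z}(\Gamma+qm)$ and $[\lambda,\rho]=\{x:\lambda\le x\le\rho\}$.

Every gate at step $j$ has the form $(x_{j-1},x_j)\in\langle\Gamma\rangle$. For $\operatorname{hole}(j,i)$ take $\Gamma=\mathbb Z\times[1-i,m-1-i]$, and for $\operatorname{wall}(j,i)$ take $\Gamma=[1-i,m-i]^2$. The key property is part (c) below: one constraint of this form on a lattice induces just one such constraint on each projection.

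**Proposition 3.2.** *Let $Q$ be a non-empty periodic lattice, let $\Gamma$ be a box, and put*

$$Q'=Q\cap\langle\Gamma\rangle,\qquad \lambda=\bigvee_{l\in J}\operatorname{bot}_Q(l,\alpha_l),\qquad \rho=\bigwedge_{l\in J}\operatorname{top}_Q(l,\beta_l).$$

(a) *The conditions $Q'\neq\emptyset$, $Q\cap\Gamma\ne\emptyset$ and $\rho\in\Gamma$ are equivalent. If they hold, then $Q'=Q\cap\langle[\lambda,\rho]\rangle$.*

(b) *If $Q'\ne\emptyset$, then $Q'$ is a periodic lattice, and*

$$\operatorname{top}_{Q'}(l,v)=\operatorname{top}_Q(l,v)\wedge\Big(\rho+m\Big\lfloor\frac{v-\lambda_l}{m}\Big\rfloor\Big),\qquad \operatorname{bot}_{Q'}(l,v)=\operatorname{bot}_Q(l,v)\vee\Big(\lambda+m\Big\lceil\frac{v-\rho_l}{m}\Big\rceil\Big).$$

(c) *If $Q'\ne\emptyset$ and $\pi$ is the projection onto a non-empty set of components, then $\pi Q'=\pi Q\cap\langle[\pi\lambda,\pi\rho]\rangle$.*

*Proof.* (a) By periodicity, $Q'$ is the union of the sets $(Q\cap\Gamma)+qm$. The vector $\rho$ is the greatest element of $Q$ that obeys the upper bounds of $\Gamma$. It obeys the lower bounds as well exactly when $Q\cap\Gamma\ne\emptyset$, and it is then the greatest element of $Q\cap\Gamma$. Symmetrically, $\lambda$ is then the least element. Hence $Q\cap\Gamma=Q\cap[\lambda,\rho]$.

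(b) Let $x\in[\lambda,\rho]+qm$ and $x'\in[\lambda,\rho]+q'm$ with $q\le q'$. Then $x\wedge x'$ lies in the first of these boxes and $x\vee x'$ in the second. Thus $Q'$ is a periodic lattice.

Now put $g=\operatorname{top}_Q(l,v)$ and $q=\lfloor(v-\lambda_l)/m\rfloor$. The vector $\lambda+qm$ lies in $Q$ and its component $l$ is at most $v$, so $g\ge\lambda+qm$. Therefore $g\wedge(\rho+qm)$ lies in $Q\cap([\lambda,\rho]+qm)\subseteq Q'$, and its component $l$ is at most $v$.

Conversely, any $x\in Q'$ with $x_l\le v$ lies in $[\lambda,\rho]+q'm$ for some $q'\le q$. Hence $x\le g\wedge(\rho+qm)$. The second formula is symmetric.

(c) The inclusion from left to right follows from (a). For the converse, it suffices by periodicity to consider $x\in Q$ with $\pi\lambda\le\pi x\le\pi\rho$. Then $(x\vee\lambda)\wedge\rho$ lies in $Q\cap[\lambda,\rho]$ and has the same projection as $x$. □

With a bounded number of components, these formulas can be evaluated quickly.

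**Proposition 3.3.** *Let $K\subseteq\{0,\dots,n\}$ have two or three elements, and let initially*

$$Q=Q^0=\{x\in\mathbb Z^K:\ 0\le x_{l'}-x_l\le m(l'-l)\ \text{ for all } l<l'\}.$$

*After $\mathcal O(n)$ preprocessing, each of the following operations takes $\mathcal O(\log n)$ worst-case time for a given box $\Gamma$:*

- *decide whether $Q\cap\Gamma\neq\emptyset$ and, if so, return $\lambda$ and $\rho$;*
- *if $Q\cap\Gamma\ne\emptyset$, replace $Q$ by $Q\cap\langle\Gamma\rangle$.*

*Proof.* By Proposition 3.2(a), it suffices to support the evaluation of top and bot under replacements. We describe top, since bot is symmetric. Component $l'$ of $\operatorname{top}_{Q^0}(l,v)$ is $v+m\max\{l'-l,0\}$.

Let $(\lambda^t,\rho^t)$ be the pair computed at the time of the $t$-th replacement. By Proposition 3.2(b), component $l'$ of the current $\operatorname{top}_Q(l,v)$ is the minimum of its initial value and of the terms $\rho^t_{l'}+m\lfloor(v-\lambda_l^t)/m\rfloor$.

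Write $\lambda^t_l=q_tm+r_t$ and $v=qm+r$ with $0\le r_t,r<m$. The floor equals $q-q_t$ if $r_t\le r$, and $q-q_t-1$ otherwise. For each pair $(l,l')$ we keep an array $A[0..m-1]$. Its entry $A[j]$ is the minimum of $\rho_{l'}^t-q_tm$ over all $t$ with $r_t=j$, or $+\infty$ if there is no such $t$. The minimum of the terms is then

$$\min\Big\{qm+\min_{j\le r}A[j],\ \ (q-1)m+\min_{j>r}A[j]\Big\}.$$

A replacement changes at most one entry in each of at most nine arrays. A balanced binary tree of partial minima over each array supports changes and range minima in $\mathcal O(\log m)$ time. □

### 3.3. Insertion of gates

We now arrange these small lattices in a tree over the steps of the walk.

**Proposition 3.4.** *After $\mathcal O(n^2)$ preprocessing, an initially empty collection of gates can be maintained under the following operations, each in $\mathcal O(\log^2n)$ worst-case time:*

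- *insert a gate;*
- *undo the latest insertion that has not yet been undone;*
- *decide whether some walk satisfies (3) and all gates of the collection.*

*Proof.* Take the binary tree with root $[0,n]$ in which a node $[a,b]$ with $b-a\ge2$ has children $[a,\mu]$ and $[\mu,b]$, where $\mu=\lfloor(a+b)/2\rfloor$. It has $\mathcal O(n)$ nodes and height $\mathcal O(\log n)$.

For a node $\sigma=[a,b]$, consider the partial walks $(x_a,\dots,x_b)$ that satisfy the current gates at steps $a+1,\dots,b$. Let $E_\sigma$ be their projection onto $\{a,b\}$. Let $Q_\sigma$ be their projection onto $\{a,\mu,b\}$, or $Q_\sigma=E_\sigma$ if $\sigma$ is a leaf. Initially $Q_\sigma=Q^0$, and we store it as in Proposition 3.3. Partial walks that agree at $\mu$ can be concatenated, so

$$Q_{[a,b]}=\{(x_a,x_\mu,x_b):\ (x_a,x_\mu)\in E_{[a,\mu]},\ (x_\mu,x_b)\in E_{[\mu,b]}\}.\tag{4}$$

A new gate at step $j$ affects only the leaf $[j-1,j]$ and its ancestors. At the leaf, it intersects the stored set with $\langle\Gamma\rangle$, where $\Gamma$ is the box of the gate.

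Suppose inductively that the new set at a node $\sigma$ is $Q_\sigma\cap\langle\Gamma\rangle$ for a known box $\Gamma$, and that it is non-empty. We compute $\lambda$ and $\rho$ and perform the replacement. By Proposition 3.2(c), the set $E_\sigma$ is thereby intersected with $\langle[\pi\lambda,\pi\rho]\rangle$, where $\pi$ projects onto the ends of $\sigma$. The sibling of $\sigma$ is unchanged. By (4), the set at the parent is therefore intersected with $\langle\Gamma'\rangle$, where $\Gamma'$ is $[\pi\lambda,\pi\rho]$ with the third component free. This continues the induction, at a cost of $\mathcal O(\log n)$ per level.

If a set would become empty, no walk satisfies the collection. We then raise a flag and stop. While the flag is raised, all tests fail and insertions make no changes. Otherwise, a test checks whether the set at the root meets the box $\{0\}\times\mathbb Z\times[km-n,km]$.

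To undo an insertion, we restore the memory cells that it changed, including the flag, from a stack. All finite stored integers have absolute value $\mathcal O(n^2)$. □

## 4. The Multiobjective Representation Problems

### 4.1. Threshold approach

Let $N$ be the least power of two with $N\ge n(n+1)/2$. For $t=1,\dots,d$, sort the $F_t$-gates by non-increasing weight. Repeat the last gate until the list has length $N$, and number the positions $0,\dots,N-1$.

A vector $r\in\{0,\dots,N-1\}^d$ is *feasible* if some admissible walk satisfies, for every $t$, the gates in positions less than $r_t$ of list $t$. We call these the *gates of $r$*. Vectors with a component of $N$ or more count as infeasible. Decreasing components preserves feasibility.

Let $w(r)\in\mathbb R^d$ have as component $t$ the weight in position $r_t$ of list $t$, with $+\infty$ allowed as a value.

**Proposition 4.1.** *If $S$ is a set of feasible vectors that contains all maximal feasible vectors, then the solution of (MR) is $\operatorname{vmin}\{w(r):r\in S\}$.*

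*Proof.* Let $r$ be feasible. A walk that shows this violates no $F_t$-gate of weight greater than $w(r)_t$. By Proposition 3.1(b), the objective vector of some $k$-subset weakly dominates $w(r)$.

Conversely, take a $k$-subset $R$ and its walk from Proposition 3.1(a). Let $r_t$ be the first position in list $t$ whose gate is violated. Then $r$ is feasible and $w(r)$ is the objective vector of $R$. A maximal feasible $r'\ge r$ belongs to $S$ and satisfies $w(r')\le w(r)$.

Thus every vector in either set is weakly dominated by a vector in the other. The two sets therefore have the same minimal elements. □

Proposition 3.4 only allows gates to be removed in reverse order of insertion. For this reason we replace the staircase search of [3] by a recursive subdivision. The procedure $\operatorname{Search}(r,s)$ examines the cube $r+\{0,\dots,s-1\}^d$. On entry and on exit, the collection consists of the permanent gates and the gates of $r$.

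1. If $r$ is infeasible, return.
2. If all components of $r+s$ are less than $N$, insert its $ds$ additional gates, test it, and undo the insertions. If $r+s$ is feasible, return.
3. If $s=1$, add $r$ to $S$. Otherwise, for each $r'\in r+\{0,s/2\}^d$, insert the additional gates of $r'$, call $\operatorname{Search}(r',s/2)$, and undo the insertions.

The algorithm inserts the permanent gates and calls $\operatorname{Search}(0,N)$ with $S=\emptyset$. It then removes duplicates and dominated vectors from $w(S)$. For the last step we use the result of Kung, Luccio and Preparata [15] that the minimal elements of $M$ vectors in dimension two or three can be found in $\mathcal O(M\log M)$ time.

### 4.2. Time complexity

**Theorem 4.2.** *For every $p$-norm and $2\le k<n$, the algorithm solves (MR) in $\mathcal O(n^2\log^3n)$ time for any two of the measures, and in $\mathcal O(n^4\log^2n)$ time for all three.*

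*Proof.* Call a cube *active* if its call reaches step 3, that is, if $r$ is feasible and $r+s$ is not. A cube that contains a maximal feasible vector $r^*$ is active, because $r\le r^*$ and $r+s$ exceeds $r^*$ in every component. Hence $S$ contains all maximal feasible vectors. It contains only feasible vectors, so Proposition 4.1 gives correctness.

Two active cubes of side $s$ cannot have corners $r$ and $r+js$ with $j\ge1$, since feasibility of $r+js$ would imply that of $r+s$. Thus each diagonal of the grid of cubes contains at most one active cube. Every diagonal starts at a cube whose corner has a zero component, so at most $d(N/s)^{d-1}$ cubes of side $s$ are active.

Charge to each active cube its own step 3 and steps 1 and 2 of its children. This amounts to $\mathcal O(s)$ operations of Proposition 3.4. The first two steps of the initial call add $\mathcal O(N)$ operations. The total number of operations is

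$$\mathcal O\Big(\sum_{s=1,2,4,\dots,N}s\,(N/s)^{d-1}\Big),$$

which is $\mathcal O(N\log N)$ for $d=2$ and $\mathcal O(N^2)$ for $d=3$. Each takes $\mathcal O(\log^2n)$ time, and $N=\mathcal O(n^2)$.

Computing and sorting the weights takes $\mathcal O(n^2\log n)$ time, and inserting the permanent gates takes $\mathcal O(n^2\log^2n)$. Since $|S|\le dN^{d-1}$, the final filtering takes $\mathcal O(N^{d-1}\log N)$. □

The output consists of objective vectors. Once one of them has been selected, a subset that attains it can be found in $\mathcal O(n^2)$ time. Indeed, by (1) and Proposition 2.1, the indices that may follow a chosen index under the selected thresholds form an interval. The indices reachable with $t$ chosen points are therefore obtained from those reachable with $t-1$ in linear time, and backtracking yields the subset.

## 5. The Number of Non-dominated Vectors

The experiments in [3, Section 6.5] suggest, on random instances, an average of order $n$ vectors per subproblem for two measures and of order $n^2$ for three. We show that the worst case is larger by a factor of at least $n$.

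### 5.1. Additive instances

An *additive instance* is a sequence of points $(X_i,Y_i)$ that is non-decreasing in both coordinates. Its measures are

$$c(R)=\max_h\min_{i\in R}|X_i-X_h|,\qquad e(R)=\max_h\min_{i\in R}\max\{X_h-X_i,\ Y_i-Y_h\},\qquad u(R)=\min_{i,j\in R,\ i\ne j}|X_i-X_j|.$$

Under $e$, an earlier representative pays the difference in $X$, and a later one pays the difference in $Y$.

**Proposition 5.1.** *Suppose that an additive instance with $n_0$ points has at least $f$ non-dominated vectors for cardinality $k_0\ge2$ and two or three of the measures $c,e,-u$. Then, for every $p$-norm, $k\ge k_0$ and $n\ge n_0+k-k_0$, the corresponding problem (MR) has an instance with at least $f$ non-dominated vectors.*

*Proof.* Let $\Lambda$ exceed all coordinate differences in the instance. Append $k-k_0$ points, each exceeding its predecessor by $\Lambda$ in both coordinates. A $k$-subset that omits a new point has $c,e\ge\Lambda$. Any other $k$-subset has the measures of its $k_0$ old points in the old instance. At least one of $c$ and $e$ is an objective, so the $f$ vectors remain non-dominated.

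Next, repeat the last point until there are $n$ points. A subset that uses several copies is weakly dominated by one that does not, so the non-dominated vectors are unchanged.

For a large number $M$, put

$$b_i=\big(M+X_i+i/M,\ \ (M-Y_i-i/M)/M\big).$$

These points are positive and pairwise incomparable. As $M\to\infty$, we have $I_C(R)\to c(R)$, $M(I_\epsilon(R)-1)\to e(R)$ and $I_U(R)\to u(R)$ for each of the finitely many $k$-subsets. Fix $M$ so large that all strict inequalities between limit values of the same measure are preserved. Weak dominance in $B$ then implies weak dominance in the additive instance.

For each of the $f$ vectors, take a subset that attains it, and then an efficient subset for $B$ that weakly dominates this subset. The efficient subset attains the same additive vector. Equal vectors for $B$ imply equal additive vectors, so we obtain $f$ distinct non-dominated vectors for $B$. □

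In the rest of this section, $s$ is any positive integer.

### 5.2. Uniformity with one other measure

**Proposition 5.2.** *For cardinality two, some additive instance with $3s$ points has at least $s^2$ non-dominated vectors, both for $(c,-u)$ and for $(e,-u)$.*

*Proof.* Let $X=Y$, so that $c=e$. For $1\le i,j\le s$, take the coordinates

$$-i,\qquad t_j=2s^2+js,\qquad v_j=2t_j+s.$$

Consider the pair $\{-i,v_j\}$. The point $t_j$ has distances $t_j+i$ and $t_j+s$ from its members. All earlier points are within $t_j+i$ of $-i$, and all later points are within $t_j$ of $v_j$. Hence

$$c=2s^2+js+i,\qquad u=4s^2+2js+s+i.$$

Both values increase strictly in the lexicographic order of $(j,i)$, so the $s^2$ vectors $(c,-u)$ are pairwise incomparable. Every other pair has $u\le\max\{t_s+s,\ v_s-t_1\}=4s^2$ and dominates none of them. □

### 5.3. Coverage with the $\epsilon$-indicator

**Proposition 5.3.** *For cardinality three, some additive instance with $5s+2$ points has at least $s^2$ non-dominated vectors for $(c,e)$.*

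*Proof.* Let $L=10s^2$ and take the following points, for $1\le a\le s$ and $0\le h<s$.

| Point | $X$ | $Y$ |
|---|---|---|
| $O$ | $0$ | $0$ |
| $P_a$ | $2sa$ | $3L+sa-s+1$ |
| $U_a$ | $2L+sa+s$ | $4L$ |
| $T_h$ | $4L+s+h$ | $4L$ |
| $V_a$ | $7L+sa+s$ | $4L+sa$ |
| $S_a$ | $8L+sa$ | $7L+2sa+1$ |
| $Z$ | $10L$ | $8L$ |

Fix $a$ and $h$, and put $\tau=sa-h$, $c_\tau=2L-\tau$ and $e_\tau=3L+\tau$. Note that $sa-s+1\le\tau\le sa$.

We first check that $\{P_a,T_h,S_a\}$ has $c\le c_\tau$ and $e\le e_\tau$. For $c$, assign the points before $U_a$ to $P_a$, those from $U_a$ through $T_{s-1}$ to $T_h$, and the rest to $S_a$. The three costs are at most $2L-sa$, $c_\tau$ and $2L-sa$. For $e$, assign the points through $P_s$ to $P_a$, those from $U_1$ through $V_a$ to $T_h$, and the rest to $S_a$. The costs are at most $3L+sa-s+1$, $e_\tau$ and $3L+sa-s+1$.

A subset with $c<c_\tau$ and $e\le e_\tau$ needs a point in each of four disjoint ranges:

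- To represent $O$ under $e$, it needs a point at or before $P_a$, since later points have $Y\ge3L+sa+1>e_\tau$.
- To represent $U_a$ under $c$, it needs a point strictly between $P_a$ and $T_h$, since these lie at distances $2L-sa+s>c_\tau$ and $c_\tau$ from $U_a$.
- To represent $V_a$ under $e$, it needs a point at or after $T_h$ and before $S_a$, since $X(V_a)-X(T_h)=e_\tau$ and $Y(S_a)-Y(V_a)=3L+sa+1>e_\tau$.
- To represent $Z$ under $c$, it needs a point at or after $S_a$, since earlier points have $X\le 8L+sa-s$.

No subset of cardinality three does this. Thus some non-dominated vector has first component $c_\tau$, and $\tau$ takes all values $1,\dots,s^2$. □

### 5.4. All three measures

**Proposition 5.4.** *For cardinality six, some additive instance with $251s+10$ points has at least $s^3$ non-dominated vectors for $(c,e,-u)$.*

*Proof.* Let $L=1000s$ and $\Phi=\{i/(10s):1\le i\le s\}$. The instance consists of eleven clusters. In $K_3$, the parameter $z$ ranges over $\Phi$. Elsewhere, $z$ and $v$ range over the integers with $|z|\le5s$ and $|v|\le20s$.

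| Cluster | $X$ | $Y$ |
|---|---|---|
| $K_1$ | $4z-1$ | $0$ |
| $W_1$ | $30L+v-1$ | $L+v/3$ |
| $K_2$ | $39L+2z-1$ | $31L+4z/3$ |
| $W_2$ | $59L+v$ | $32L$ |
| $K_3$ | $79L+z$ | $32L$ |
| $W_3$ | $109L+v+0.1$ | $33L+v$ |
| $K_4$ | $119L+z$ | $63L+2z+1$ |
| $W_4$ | $139L+v/2$ | $64L$ |
| $K_5$ | $159L+z$ | $64L$ |
| $W_5$ | $189L+v/3$ | $65L+2v/3$ |
| $K_6$ | $198L+z$ | $95L+z$ |

Every coordinate is within $L/40$ of the displayed multiple of $L$.

Consider a subset with one point, of parameter $z_t$, in each $K_t$. A point of $W_t$ is best represented by the chosen point of $K_t$ or of $K_{t+1}$. The relevant costs are as follows.

| Cluster, measure | Cost of the point $v$ | Maximum at |
|---|---|---|
| $W_1$, $e$ | $30L+\min\{v-4z_1,\ (4z_2-v)/3\}$ | $v=3z_1+z_2$ |
| $W_2$, $c$ | $20L+\min\{v+1-2z_2,\ z_3-v\}$ | $v=z_2$ |
| $W_3$, $e$ | $30L+\min\{v+0.1-z_3,\ 2z_4+1-v\}$ | $v=z_4$ |
| $W_4$, $c$ | $20L+\min\{v/2-z_4,\ z_5-v/2\}$ | $v=z_4+z_5$ |
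| $W_5$, $e$ | $30L+\min\{v/3-z_5,\ z_6-2v/3\}$ | $v=z_5+z_6$ |

In each minimum, the first term increases with $v$ and the second decreases. For $W_1$, $W_4$ and $W_5$, the two terms are equal at the stated $v$. For $W_2$ and $W_3$, compare the stated $v$ with $v\pm1$, using $0<z_3\le0.1$.

All other contributions to $c$ and $e$ are below $11L$, and the three middle gaps between chosen points exceed the two outer gaps. Hence

$$\begin{aligned}
c&=20L+\max\{z_3-z_2,\ (z_5-z_4)/2\},\\
e&=30L+\max\{z_2-z_1,\ z_4+0.1-z_3,\ (z_6-2z_5)/3\},\\
u&=39L+\min\{2z_2-4z_1,\ z_6-z_5\}.
\end{aligned}\tag{5}$$

For $a,b\in\{1,\dots,s\}$ and $\varphi\in\Phi$, the parameters $(a-b,\ a,\ \varphi,\ b,\ b-2a,\ 5b-4a)$ give

$$c=20L+\varphi-a,\qquad e=30L+b+0.1-\varphi,\qquad u=39L+4b-2a.\tag{6}$$

These are $s^3$ distinct vectors. It remains to show that a six-element subset that weakly dominates (6) attains (6) exactly.

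Such a subset has $u\ge39L-2s$. The coefficients of $L$ in the $X$-coordinates of its consecutive points therefore differ by at least $39$. As they lie between $0$ and $198$, the $t$-th coefficient lies between $39(t-1)$ and $39(t-1)+3$. So the $t$-th point belongs to $K_t$, and (5) applies. Comparing (5) with (6) gives

$$\begin{aligned}
2z_2&=4(z_2-z_1)-(2z_2-4z_1)\le 2a+0.4,\\
z_4&=(z_6-z_5)-(z_6-2z_5)-(z_5-z_4)\ge b-0.5.
\end{aligned}$$

By integrality, $z_2\le a$ and $z_4\ge b$. The bounds on $c$ and $e$ also give

$$\varphi+(z_4-b)\le z_3\le\varphi+(z_2-a).$$

Thus $z_2=a$, $z_3=\varphi$ and $z_4=b$, so $c$ and $e$ are as in (6). Finally, $z_2-z_1\le b+0.1$ implies $z_1\ge a-b$, and therefore $u\le39L+4b-2a$. □

Applying Proposition 5.1 to the three constructions, with $s$ as large as possible, gives the following result.

**Theorem 5.5.** *For every $p$-norm and $n>k$, there are instances of (MR) whose number of non-dominated vectors is at least*

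- *$\lfloor(n-k+2)/3\rfloor^2$ for coverage – uniformity and for $\epsilon$-indicator – uniformity, if $k\ge2$;*
- *$\lfloor(n-k+1)/5\rfloor^2$ for coverage – $\epsilon$-indicator, if $k\ge3$;*
- *$\lfloor(n-k-4)/251\rfloor^3$ for all three measures, if $k\ge6$.*

## 6. Discussion and Conclusions

For $3\le k\le n/2$, Theorems 4.2 and 5.5 determine the worst-case complexity of the three problems with two measures up to a factor $\mathcal O(\log^3n)$. The lower bound is unconditional, since it is the size of the output. The results are theoretical, and we have not compared the algorithm experimentally with the dynamic programs of [3], which ran well below their worst-case bounds on random instances.

For three measures the bounds do not match. The largest possible number of non-dominated vectors lies between $\Omega(n^3)$ and $\mathcal O(n^4)$, and our running time is within logarithmic factors of the upper value. Closing this gap remains open.

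All arguments use the linear order of a biobjective non-dominated set. They do not apply to point sets with more than two objectives.

## References

[1] S. Sayın, Measuring the quality of discrete representations of efficient sets in multiple objective mathematical programming, Mathematical Programming 87 (2000) 543–560.

[2] E. Zitzler, L. Thiele, M. Laumanns, C. M. Fonseca, V. Grunert da Fonseca, Performance assessment of multiobjective optimizers: An analysis and review, IEEE Transactions on Evolutionary Computation 7 (2003) 117–132.

[3] D. Vaz, L. Paquete, C. M. Fonseca, K. Klamroth, M. Stiglmayr, Representation of the non-dominated set in biobjective discrete optimization, Computers and Operations Research 63 (2015) 172–186.

[4] K. Bringmann, T. Friedrich, P. Klitzke, Two-dimensional subset selection for hypervolume and epsilon-indicator, in: Proceedings of GECCO 2014, pp. 589–596.

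[5] S. Cabello, Faster distance-based representative skyline and k-center along Pareto front in the plane, arXiv:2012.15381.

[6] N. Boehmer, M. T. Wittmann, Picking a representative set of solutions in multiobjective optimization: Axioms, algorithms, and experiments, arXiv:2511.10716.

[7] C. Weuste, M. Stiglmayr, Representing the non-dominated set of multi-objective optimization problems with polyhedral ordering cones, arXiv:2610.13141.

[8] M. Lucertini, Y. Perl, B. Simeone, Most uniform path partitioning and its use in image processing, Discrete Applied Mathematics 42 (1993) 227–256.

[9] K. Bringmann, M. Künnemann, A. Nusser, Fréchet distance under translation: Conditional hardness and an algorithm via offline dynamic grid reachability, arXiv:1810.10982.

[10] A. Karczmarz, M. Włodarczyk, Breaking two barriers for dynamic planar reachability, arXiv:2610.13473.

[11] D. M. Topkis, The structure of sublattices of the product of n lattices, Pacific Journal of Mathematics 65 (1976) 525–532.

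[12] M. Thorup, Compact oracles for reachability and approximate distances in planar digraphs, Journal of the ACM 51 (2004) 993–1024.

[13] A. Pavlogiannis, Fast, sound, and effectively complete dynamic race prediction, Proceedings of the ACM on Programming Languages 4 (POPL) (2020).

[14] B. Peng, A. Rubinstein, Fully-dynamic-to-incremental reductions with known deletion order (e.g. sliding window), arXiv:2211.05178.

[15] H. T. Kung, F. Luccio, F. P. Preparata, On finding the maxima of a set of vectors, Journal of the ACM 22 (1975) 469–476.
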